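\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
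\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\DeclareMathOperator{\AM}{AM}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\diag}{diag}

\title{Positivity Preserving Square-Root Acceleration of Jacobi-Type Splittings for Multilinear Systems with Symmetric Strong $\mathcal M$-Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multilinear systems with a symmetric strong $\mathcal M$-tensor, a positive right-hand side and a diagonal (Jacobi-type) regular splitting. Let $\varrho<1$ be the spectral radius of the Jacobian of the splitting iteration at the solution. We give an extrapolated iteration that uses one tensor-vector product per step, keeps all iterates positive without restarts, and converges from every positive vector. With its parameter set to $\sqrt{1-\varrho}$, it reduces the energy error by a factor $\varepsilon$ in $O\big((1-\varrho)^{-1/2}\log(2\Delta/\varepsilon)\big)$ steps, where $\Delta\ge1$ measures how far the initial vector lies below the solution. The implied constant depends on neither the order nor the dimension of the tensor. As $\varrho\to1$, the dependence on $\varrho$ and $\varepsilon$ is optimal among componentwise methods. In contrast, affine extrapolation with bounded coefficients and nonnegative iterates needs $\Omega\big((1-\varrho)^{-1}\log(1/\varepsilon)\big)$ steps in the worst case. This covers the restarted relaxed Anderson acceleration of Liu, Hu and Liu, for every depth and every choice of relaxation parameters.
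\end{abstract}

\section{Introduction}\label{sec1}
Let $\cA=(a_{i_1\cdots i_l})$ be a real tensor of order $l\ge2$ and dimension $n$. We consider the multilinear system
\begin{equation}\label{sys}
\cA\bx^{l-1}=\bb,\qquad(\cA\bx^{l-1})_i=\sum_{i_2,\dots,i_l=1}^n a_{ii_2\cdots i_l}x_{i_2}\cdots x_{i_l}.
\end{equation}
Ding and Wei \cite{DW} showed that it has exactly one positive solution $\bx^*$ when $\cA$ is a strong $\mathcal M$-tensor and $\bb>0$. This solution can be computed by splitting methods (e.g., see \cite{DW,LXX,LLV}), their preconditioned versions (e.g., see \cite{LLV2}), homotopy methods \cite{Han} and Newton-type methods (e.g., see \cite{BHLZ,HLQZ}). The splitting methods are attractive because they need no Jacobian matrices. If $\cA=\cE-\cF$, where $\cF\ge0$ and $\cE=D\cI_l$ is the diagonal tensor given by a positive diagonal matrix $D$, the tensor splitting method (TSM) reads
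\begin{equation}\label{tsm}
\bx_{k+1}=g(\bx_k),\qquad g(\bx)=\big(D^{-1}(\cF\bx^{l-1}+\bb)\big)^{[\frac1{l-1}]}.
\end{equation}
Its local convergence factor is $\varrho=\rho(\nabla g(\bx^*))$, so it is slow when the gap $\mu=1-\varrho$ is small.

Extrapolation is the usual remedy, but it can leave the nonnegative cone. Liu, Hu and Liu \cite{LHL} therefore combined the TSM with a relaxed form of Anderson acceleration \cite{And,WN}. Their method, the RTSMRAA, discards an extrapolated vector if it has a negative entry or if its coefficients are too large. Their convergence estimate, like that of Toth and Kelley \cite{TK}, is local and does not improve on the contraction constant of $g$. They leave the best choice of the relaxation parameters $\theta_k$ open.

More is now known for general maps. Lerman and Zhang \cite{LZ} characterize when windowed Anderson acceleration beats the contraction constant of an affine map, and they obtain local bounds for nonlinear maps. Quartz, Liu and De Sterck \cite{QLD} show that without safeguards it can diverge on global contractions. For Sinkhorn's iteration, a related positive fixed-point method, Chen and Xu \cite{CX} prove a global linear rate for a safeguarded momentum scheme, while their accelerated linear rate is local. These results do not say whether \eqref{sys} can be solved with positive iterates at a \emph{global} rate governed by $\sqrt\mu$, which is the rate of conjugate gradients when $l=2$.

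We answer this question for symmetric strong $\mathcal M$-tensors, $\bb>0$ and the splittings in \eqref{tsm}. The error is measured by
\begin{equation}\label{energy}
H(\bx)=\big(\cA\bx^l-l\,\bb^T\bx\big)-\big(\cA(\bx^*)^l-l\,\bb^T\bx^*\big),\qquad\cA\bx^l=\bx^T\cA\bx^{l-1}.
\end{equation}
For $l=2$ this is the squared energy norm of $\bx-\bx^*$. Our method extrapolates geometrically and limits the relative change of each component. If its parameter satisfies $0<\gamma\le\sqrt\mu$, then for every $\bz_0>0$ and every $k\ge0$,
\begin{equation}\label{mainbound}
H(\bz_k)\le3\sqrt\Delta\,\Big(1+\frac\gamma{100}\Big)^{-k/2}H(\bz_0),\qquad
\Delta=\max\Big\{1,\ \max_i\Big(\frac{x_i^*}{z_{0,i}}\Big)^l\Big\}
\end{equation}
(Theorem \ref{main}). A version that needs no knowledge of $\mu$ is given in Corollary \ref{free}. We also prove two lower bounds, on examples with $\Delta=1$ whose dimension depends on the number of steps.
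\begin{itemize}
\item Every affine extrapolation with bounded coefficients and nonnegative iterates can be forced to have $H(\bz_k)\ge\frac12\varrho^{2k}H(\bz_0)$ (Theorem \ref{barrier}). Hence no depth and no rule for $\theta_k$ gives the RTSMRAA a uniform convergence factor below $\varrho$.
\item Every method that treats all components by a common rule can be forced to have $H(\bz_k)\ge\frac14e^{-6k\sqrt\mu}H(\bz_0)$, with $\mu$ arbitrarily small (Theorem \ref{lower}). Hence, for $\gamma=\sqrt\mu$, the exponent in \eqref{mainbound} is optimal in this class up to an absolute constant.
\end{itemize}

The bound \eqref{mainbound} does not follow from the standard theory of accelerated gradient methods \cite{Nes}. The function $H$ is convex in the variables $x_i^l$, but it is neither uniformly smooth nor strongly convex in them. Relative smoothness alone does not allow acceleration in general \cite{DTAB}. The specific difficulty is that a component lying far below the solution needs many steps to recover, and momentum destroys the comparison principle that would keep components from falling so far. The main new step is Lemma \ref{under}, which restores such a principle in an energy form.

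The momentum step and the Lyapunov argument are modelled on \cite{Nes,AT}, and speed limits in momentum methods appear in \cite{FSRV}. Truncation is borrowed from the energy proof of the weak maximum principle. The example behind Theorem \ref{lower} is a tensor version of the tridiagonal example in \cite{Nes}.

Section \ref{sec2} collects notation and the properties of $H$. The method is stated in Section \ref{sec3} and analyzed in Section \ref{sec4}. Section \ref{sec5} contains the lower bounds, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
We write $\langle n\rangle=\{1,\dots,n\}$ and $\be=(1,\dots,1)^T$, and $\|\cdot\|$ is the 2-norm. The nonnegative and positive vectors form the sets $\R^n_+$ and $\R^n_{++}$. Products, quotients, minima, inequalities and scalar functions of vectors are taken componentwise, and $\bx^{[a]}=(x_i^a)$. We abbreviate $\bx^{[2]}$ to $\bx^2$ and $\be+\bx$ to $1+\bx$. The sum of the entries of $\bx$ is $\sum\bx$.

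A tensor is \emph{symmetric} if its entries do not change when the indices are permuted. Such a tensor $\cF$ is determined by the form $\cF\bx^l$, whose gradient is $l\cF\bx^{l-1}$ and whose Hessian is $l(l-1)\cF\bx^{l-2}$. The spectral radius $\rho(\mathcal B)$ is the largest $|\lambda|$ for which $\mathcal B\bx^{l-1}=\lambda\bx^{[l-1]}$ has a nonzero complex solution. A \emph{strong $\mathcal M$-tensor} has the form $s\cI_l-\mathcal B$, where $\cI_l$ is the unit tensor, $\mathcal B\ge0$ and $s>\rho(\mathcal B)$.

\begin{lemma}\label{known}
Suppose that the off-diagonal entries of $\cA$ are nonpositive.
\begin{description}
\item[(1)] {\rm\cite{DQW}} $\cA$ is a strong $\mathcal M$-tensor if and only if $\cA\bx^{l-1}>0$ for some $\bx>0$.
\item[(2)] {\rm\cite{DW}} In that case \eqref{sys} has a unique positive solution $\bx^*$ for each $\bb>0$.
\item[(3)] In the setting of {\rm(2)}, every $\bz>0$ and $j\in\langle n\rangle$ satisfy
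\[
\min_i\frac{(\cA\bz^{l-1})_i}{b_i}\le\Big(\frac{z_j}{x_j^*}\Big)^{l-1}\le\max_i\frac{(\cA\bz^{l-1})_i}{b_i}.
\]
\end{description}
\end{lemma}
\begin{proof}[Proof of {\rm(3)}]
If $t=z_i/x_i^*$ is the largest of the ratios, then $\bz\le t\bx^*$ with equality at $i$. Hence $(\cA\bz^{l-1})_i\ge t^{l-1}b_i$. The smallest ratio is treated in the same way.
\end{proof}

The following assumption is in force throughout the paper. It covers the Jacobi splitting.

\begin{assumption}\label{ass}
$\cA$ is a symmetric strong $\mathcal M$-tensor of order $l\ge2$, and $\bb>0$. Moreover $\cA=D\cI_l-\cF$ with $D$ a positive diagonal matrix and $\cF=(f_{i_1\cdots i_l})\ge0$.
\end{assumption}

The change of variables $\bx\mapsto D^{1/l}\bx$, $\bb\mapsto D^{-1/l}\bb$ reduces $D$ to $I$. It preserves symmetry and leaves $H$, $\varrho$ and $\Delta$ unchanged. It also commutes with $g$ and with the algorithm of Section \ref{sec3}. \emph{In the analysis we therefore take $D=I$.}

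For $\bu=\bx^{[l]}>0$ put
\[
\Phi(\bu)=H(\bx),\qquad r(\bu)=\frac{\cF\bx^{l-1}+\bb}{\bx^{[l-1]}},\qquad\bu^*=(\bx^*)^{[l]}.
\]
Then $\nabla\Phi(\bu)=1-r(\bu)$, and $r(\bu)=\be$ exactly when $\bu=\bu^*$. We also use $\omega(t)=t-1-\log t=\int_1^t(s-1)s^{-1}\,ds$, which satisfies
\begin{equation}\label{omega}
0\le a\,\omega(a'/a)\le\frac{(a'-a)^2}{2\min\{a,a'\}}\qquad(a,a'>0).
\end{equation}

It is convenient to absorb $\bb$ into $\cF$. Let $\pi=(i_1,\dots,i_l)$ range over $\langle n+1\rangle^l$. Put $f_\pi=b_i$ if $\pi$ is a rearrangement of $(i,n+1,\dots,n+1)$ with $i\le n$, and $f_\pi=0$ for all other $\pi$ containing $n+1$. For $\bv\in\R^n_{++}$ set $v_{n+1}=1$ and $w_\pi(\bv)=f_\pi(v_{i_1}\cdots v_{i_l})^{1/l}$. Then
\begin{equation}\label{weights}
\Phi(\bv)=\sum_{i=1}^nv_i-\sum_\pi w_\pi(\bv)+\text{const},\qquad
v_ir_i(\bv)=\sum_{\pi:\,i_1=i}w_\pi(\bv)\quad(i\le n).
\end{equation}
Let $\AM_\pi(\bh)$ and $\GM_\pi(\bh)$ be the arithmetic and geometric means of $h_{i_1},\dots,h_{i_l}$. By symmetry,
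\begin{equation}\label{mean}
\sum_\pi w_\pi(\bv)\AM_\pi(\bh)=\sum_{i=1}^nv_ir_i(\bv)h_i\qquad\text{whenever }h_{n+1}=0.
\end{equation}

\begin{lemma}\label{convex}
Let $\bu,\bu',\bv\in\R^n_{++}$.
\begin{description}
\item[(1)] $\Phi$ is convex, and
\[
\Phi(\bu)\le\Phi(\bu')+\sum\Big[(1-r(\bv))(\bu-\bu')+\bv\,r(\bv)\,\omega(\bu/\bv)\Big].
\]
In particular, $\Phi(\bu)\le\sum\bu^*\omega(\bu/\bu^*)$.
\item[(2)] If $\bu\le\lambda\bv$ for a scalar $\lambda\ge1$, then $\bu\,r(\bu)\le\lambda\,\bv\,r(\bv)$.
\end{description}
\end{lemma}
\begin{proof}
Let $\bt=\bu/\bv$ and $t_{n+1}=1$. By \eqref{weights} and \eqref{mean},
\begin{equation}\label{breg}
\Phi(\bu)-\Phi(\bv)-\sum(1-r(\bv))(\bu-\bv)=\sum_\pi w_\pi(\bv)\big(\AM_\pi(\bt)-\GM_\pi(\bt)\big).
\end{equation}
The right side is nonnegative, so $\Phi$ is convex. Since $\GM_\pi(\bt)\ge1+\AM_\pi(\log\bt)$, the right side is at most
$\sum_\pi w_\pi(\bv)\AM_\pi(\omega(\bt))=\sum\bv\,r(\bv)\,\omega(\bu/\bv)$.
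Combining this upper bound for $\bu$ with the lower bound $0$ for $\bu'$ gives (1). The particular case is $\bu'=\bv=\bu^*$. Part (2) follows from \eqref{weights} and $w_\pi(\bu)\le\lambda w_\pi(\bv)$.
\end{proof}

The gap $\mu$ is defined at the single point $\bx^*$, but it controls $\Phi$ on the whole cone.

\begin{lemma}\label{growth}
We have $0<\mu\le1$, $\ \mu\sum\bu^*\le\bb^T\bx^*$, and
\begin{equation}\label{qg}
\Phi(\bu)\ge\mu\,\|\sqrt\bu-\sqrt{\bu^*}\|^2\qquad(\bu\in\R^n_+).
\end{equation}
\end{lemma}
\begin{proof}
Let $X=\diag(\bx^*)$, $W=X\big(\cF(\bx^*)^{l-2}\big)X$ and $P=X^{-1}\nabla g(\bx^*)X=X^{-l}W$. The matrix $P$ is nonnegative with row sums $1-b_i/(x_i^*)^{l-1}<1$, so $\varrho=\rho(P)<1$. The matrix $W$ is symmetric, and $W_{ij}$ is the sum of $w_\pi(\bu^*)$ over all $\pi$ with $i_1=i$ and $i_2=j$. For $\bh\in\R^n$ and $h_{n+1}=0$, symmetry gives
\begin{equation}\label{Q}
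Q(\bh):=\sum_\pi\frac{w_\pi(\bu^*)}{l(l-1)}\sum_{j<j'}(h_{i_j}-h_{i_{j'}})^2
=\sum\bu^*\bh^2-\bh^TW\bh\ge\mu\sum\bu^*\bh^2.
\end{equation}
Since $Q(\be)=\bb^T\bx^*$, the second assertion follows.

Now let $\bu>0$, $\bt=\bu/\bu^*$, $t_{n+1}=1$ and $\bh=\sqrt\bt-1$. The numbers $\sqrt{t_{i_j}t_{i_{j'}}}$, $j\ne j'$, have geometric mean $\GM_\pi(\bt)$. Therefore
\[
\AM_\pi(\bt)-\GM_\pi(\bt)\ge\AM_\pi(\bt)-\frac1{l(l-1)}\sum_{j\ne j'}\sqrt{t_{i_j}t_{i_{j'}}}
=\frac1{l(l-1)}\sum_{j<j'}(h_{i_j}-h_{i_{j'}})^2.
\]
By \eqref{breg} with $\bv=\bu^*$ we obtain $\Phi(\bu)\ge Q(\bh)$, which gives \eqref{qg}. The case $\bu\ge0$ follows by continuity.
\end{proof}

\begin{remark}\label{apriori}
The spectral radius of the iterative tensor $D^{-1}\cF$ gives a bound that does not involve $\bb$:
\[
\mu\ge\frac{1-\rho(D^{-1}\cF)}{l-1}.
\]
To see this for $D=I$, let $\bh\ge0$ be a Perron vector of $P$, and put $h_{n+1}=0$ and $\bx=\bx^*\bh^{[2/l]}$. Kober's inequality \cite{Kob} states that $\AM_\pi(\bh^2)-\GM_\pi(\bh^2)\le\frac1l\sum_{j<j'}(h_{i_j}-h_{i_{j'}})^2$. Hence
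\[
\cA\bx^l=\sum_\pi w_\pi(\bu^*)\big(\AM_\pi(\bh^2)-\GM_\pi(\bh^2)\big)\le(l-1)Q(\bh)=(l-1)\mu\sum\bx^{[l]}.
\]
On the other hand, a symmetric nonnegative tensor satisfies $\cF\bx^l\le\rho(\cF)\sum\bx^{[l]}$ for $\bx\ge0$ \cite{Qi}. Thus $\cA\bx^l\ge(1-\rho(\cF))\sum\bx^{[l]}$.
\end{remark}

\section{Tensor splitting methods with clipped geometric extrapolation}\label{sec3}
The method extrapolates the ratio of two consecutive iterates instead of their difference. It then takes a relaxed splitting step in the $l$-th powers of the unknowns and clips each component separately.

\begin{algorithm}[ht]
\caption{Tensor splitting method with clipped geometric extrapolation (TSMCGE)}\label{alg}
\begin{algorithmic}[1]
\STATE Input: the map $g$ in \eqref{tsm}, a vector $\bz_0>0$ and a parameter $\gamma\in(0,1]$.
\STATE Set $\theta=1/(1+\gamma)$, $c=\gamma/100$ and $\bz_{-1}=\bz_0$.
\FOR{$k=0,1,2,\dots$}
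\STATE Extrapolate: $\by_k=\bz_k^{[2]}/\bz_{k-1}$.
\STATE Relax: $\bw_k=(1-\theta)\,\bz_k^{[l]}+\frac\theta2\,\by_k\big(\by_k^{[l-1]}+g(\by_k)^{[l-1]}\big)$.
\STATE Clip: $\bz_{k+1}=\Big(\min\big\{(1+c)\bz_k^{[l]},\ \max\{(1-c)\bz_k^{[l]},\ \bw_k\}\big\}\Big)^{[1/l]}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
A step costs one product $\cF\by_k^{l-1}$ and $O(n)$ further operations. No vector is ever subtracted from another, so $\by_k$, $\bw_k$ and $\bz_k$ are positive. No step is rejected.
\end{remark}

For the analysis put
\[
\bu_k=\bz_k^{[l]},\qquad\bp_k=\frac{\bu_k}{\bu_{k-1}}-1,\qquad\bv_k=\by_k^{[l]}=(1+\bp_k)\bu_k,\qquad\br_k=r(\bv_k).
\]
Then $\bp_0=0$, and $\bp_{k+1}$ is the projection of $\theta\big(\frac12(1+\bp_k)(1+\br_k)-1\big)$ onto $[-c,c]^n$. Let $\bar\br_k$ be the value of $\br_k$ that would give $\bp_{k+1}$ without projection:
\begin{equation}\label{rbar}
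\bar\br_k=1+2\,\frac{(1+\gamma)\bp_{k+1}-\bp_k}{1+\bp_k}\le1+\frac{6c}{1-c}\le1.1.
\end{equation}
The defining inequality of the projection becomes
\begin{equation}\label{proj}
(\br_k-\bar\br_k)(\bp_{k+1}-\bs)\ge0\qquad\text{for all }\bs\in[-c,c]^n.
\end{equation}
In particular,
\begin{equation}\label{rsmall}
p_{k+1,i}<c\quad\Longrightarrow\quad r_{k,i}\le1.1.
\end{equation}

\section{Convergence analysis}\label{sec4}
We begin with a one-step inequality. It holds in each component separately, which will allow us to truncate the iterates later. Whenever a component $i$ is fixed, we drop the index $i$ and use ordinary type.

\begin{lemma}\label{step}
Let $k\ge1$ and $\bs\in[-c,c]^n$, or let $k=0$ and $\bs=0$. Then
\begin{equation}\label{star}
\begin{split}
&\bu_k(1-\br_k)(\bp_{k+1}-\bs)+\bv_k\br_k\,\omega(\bu_{k+1}/\bv_k)\\
&\qquad\le\bu_{k-1}\big[(\bp_k-\bs)^2-(\bp_{k+1}-\bs)^2-2\gamma\,\bp_{k+1}(\bp_{k+1}-\bs)\big].
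\end{split}
\end{equation}
Consequently,
\begin{equation}\label{summed}
\Phi(\bu_{k+1})\le\Phi\big((1+\bs)\bu_k\big)+\sum\bu_{k-1}\big[(\bp_k-\bs)^2-(\bp_{k+1}-\bs)^2-2\gamma\,\bp_{k+1}(\bp_{k+1}-\bs)\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $k\ge1$, fix a component and put $\delta=p_{k+1}-p_k$. We claim that $\delta=0$ or $r_k\le1.2$. If $p_{k+1}<c$, this follows from \eqref{rsmall}. If $p_k<c$, then $r_{k-1}\le1.1$. All entries of $\bv_k/\bv_{k-1}=(1+\bp_k)^2/(1+\bp_{k-1})$ lie between $(1-c)^2/(1+c)$ and $(1+c)^2/(1-c)$. So Lemma \ref{convex}(2) gives
\[
r_k\le\Big(\frac{1+c}{1-c}\Big)^3r_{k-1}\le1.2.
\]
In the remaining case $p_k=p_{k+1}=c$. This proves the claim.

By the claim and \eqref{omega},
\begin{equation}\label{second}
v_kr_k\,\omega(u_{k+1}/v_k)\le\frac{u_kr_k\delta^2}{2(1-c)}\le u_{k-1}\delta^2.
\end{equation}
By \eqref{proj} and \eqref{rbar},
\begin{equation}\label{first}
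u_k(1-r_k)(p_{k+1}-s)\le u_k(1-\bar r_k)(p_{k+1}-s)=-2u_{k-1}(\delta+\gamma p_{k+1})(p_{k+1}-s).
\end{equation}
Since $\delta^2-2\delta(p_{k+1}-s)=(p_k-s)^2-(p_{k+1}-s)^2$, adding the two bounds gives \eqref{star}.

For $k=0$ and $s=0$, the left side of \eqref{star} equals $u_0\big(p_1-r_0\log(1+p_1)\big)$. By \eqref{proj}, it does not decrease when $r_0$ is replaced by $\bar r_0$. Since $\bar r_0\le1.1$, both \eqref{second} and \eqref{first} hold after this replacement, and \eqref{star} follows again.

Finally, \eqref{summed} follows from \eqref{star} and Lemma \ref{convex}(1) with $\bu=\bu_{k+1}$, $\bu'=(1+\bs)\bu_k$ and $\bv=\bv_k$.
\end{proof}

\begin{proposition}\label{global}
Under Assumption \ref{ass}, the TSMCGE converges to $\bx^*$ for every $\bz_0>0$ and every $\gamma\in(0,1]$. Moreover,
\begin{equation}\label{Ek}
E_k:=\Phi(\bu_k)+\sum\bu_{k-1}\bp_k^2\le H(\bz_0)\qquad(k\ge0).
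\end{equation}
\end{proposition}
\begin{proof}
Take $\bs=0$ in \eqref{summed} and use $\bu_k\le(1+\gamma)\bu_{k-1}$. This gives
\[
E_{k+1}\le E_k-\gamma\sum\bu_{k-1}\bp_{k+1}^2.
\]
Since $E_0=H(\bz_0)$, we obtain \eqref{Ek}. By \eqref{qg}, the sequence $\bu_k$ is bounded.

We have $r_{k,i}\ge b_iv_{k,i}^{-(l-1)/l}$. So by \eqref{rsmall} there is $\eta>0$ such that $u_{k,i}<\eta$ forces $p_{k+1,i}=c$. Hence $u_{k,i}\ge\min\{u_{0,i},(1-c)\eta\}$ for all $k$.

The decrease of $E_k\ge0$ now implies $\bp_k\to0$. For large $k$ the projection is therefore inactive, and $\br_k=\bar\br_k\to\be$. Every limit point $\bu$ of $\bu_k$ is positive and satisfies $r(\bu)=\be$, so $\bu=\bu^*$.
\end{proof}

To obtain a rate, we would like to choose $\bs$ in \eqref{summed} so that $(1+\bs)\bu_k=(1-c)\bu_k+c\bu^*$. The constraint $\bs\le c$ only allows $\min\{\bu^*,2\bu_k\}$ in place of $\bu^*$. The next lemma shows that this substitute has small energy. The idea is that $(1+c)^{-k}\bu_k$ is nonincreasing in every component. After this rescaling, each component crosses a given level at most once, and it does so at a limited speed.

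\begin{lemma}\label{under}
Let $\gamma\in(0,1]$, and let $\Delta$ be as in \eqref{mainbound}. If $N\ge0$ and $(1+c)^N\ge\Delta$, then
\[
\Phi\big(\min\{\bu^*,2\bu_N\}\big)\le\frac{\gamma^2}3\,\|\sqrt{\bu_N}-\sqrt{\bu^*}\|^2.
\]
\end{lemma}
\begin{proof}
If $N=0$, then $\Delta=1$ and the left side vanishes. Let $N\ge1$ and put
\[
\Lambda_k=2(1+c)^{N-k},\qquad\tilde\bu_k=\Lambda_k\bu_k,\qquad\tilde\bv_k=\Lambda_{k+1}\bv_k,\qquad\bq_k=\frac{c-\bp_k}{1+c}.
\]
Then $\tilde\bu_0\ge2\bu^*$, $\tilde\bu_N=2\bu_N$ and
\begin{equation}\label{frame}
0\le\bq_k\le2c,\qquad\tilde\bu_k=(1-\bq_k)\tilde\bu_{k-1},\qquad\tilde\bv_k=(1-\bq_k)\tilde\bu_k.
\end{equation}
Define $\mathbf U_k=\min\{\tilde\bu_k,\bu^*\}$, $\mathbf V_k=\min\{\tilde\bv_k,\bu^*\}$ and $\mathbf R_k=r(\mathbf V_k)$. Since $\Phi(\mathbf U_0)=0$, Lemma \ref{convex}(1) gives
\begin{equation}\label{Tk}
\Phi(\mathbf U_N)\le\sum_{i=1}^n\sum_{k=0}^{N-1}T_{k,i},\qquad
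\mathbf T_k=(1-\mathbf R_k)(\mathbf U_{k+1}-\mathbf U_k)+\mathbf V_k\mathbf R_k\,\omega(\mathbf U_{k+1}/\mathbf V_k).
\end{equation}
Because $\mathbf U_{k+1}\le\mathbf U_k$, each $T_{k,i}$ is nondecreasing in $R_{k,i}$. For $k<N$ we have $\Lambda_{k+1}\ge1$, so Lemma \ref{convex}(2) provides two bounds:
\begin{equation}\label{Rk}
\mathbf V_k\mathbf R_k\le\bu^*,\qquad\mathbf V_k\mathbf R_k\le\tilde\bv_k\br_k.
\end{equation}

Fix a component. If $(1-2c)\tilde u_N\ge u^*$, then $U_k=U_{k+1}=V_k=u^*$ for all $k<N$ by \eqref{frame}, and every $T_k$ vanishes. So assume that
\begin{equation}\label{active}
2(1-2c)u_N<u^*.
\end{equation}
Let $J$ be the least $k\le N$ with $\tilde u_k\le u^*$, and put $J=N$ if there is none. Note that $J\ge1$.

\medskip\noindent\textbf{Case I: the steps $0\le k<J$.} Here $\tilde u_k>u^*$ and $U_k=u^*$. Write $V_k=(1-\alpha_k)u^*$ and $U_{k+1}=(1-\beta_k)u^*$. By \eqref{frame}, $0\le\alpha_k\le q_k$ and $0\le\beta_k\le q_{k+1}$. The first bound in \eqref{Rk} says that $R_k\le1/(1-\alpha_k)$. Together with \eqref{omega} this gives
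\[
\frac{T_k}{u^*}\le\frac{\alpha_k\beta_k}{1-\alpha_k}+\frac{(\alpha_k-\beta_k)^2}{2(1-\alpha_k)(1-2c)}
\le\frac{\alpha_k^2+\beta_k^2}{2(1-2c)^2}\le\alpha_k^2+\beta_k^2.
\]
We have $\beta_k=0$ unless $k=J-1$, so $\sum_{k<J}\beta_k^2\le4c^2$. If some $\alpha_k$ with $k<J$ is positive, let $j$ be the first such index. Then
\[
(1-2c)\tilde u_j\le\tilde v_j<u^*<\tilde u_{J-1}\le\tilde u_j\exp\Big(-\sum_{j<k<J}q_k\Big).
\]
Hence $\sum_{j<k<J}q_k\le-\log(1-2c)\le3c$, and so $\sum_{k<J}\alpha_k^2\le2c\sum_{j\le k<J}q_k\le10c^2$. Altogether,
\begin{equation}\label{caseI}
\sum_{0\le k<J}T_k\le14c^2u^*.
\end{equation}

\medskip\noindent\textbf{Case II: the steps $J\le k<N$.} Here $U_k=\tilde u_k$, $U_{k+1}=\tilde u_{k+1}$ and $V_k=\tilde v_k$. The second bound in \eqref{Rk} gives $R_k\le r_k$. Also $\tilde u_{k+1}-\tilde u_k=\Lambda_{k+1}u_k(p_{k+1}-c)$. Therefore $T_k$ is at most $\Lambda_{k+1}$ times the left side of \eqref{star} with $s=c$. Using $\Lambda_{k-1}=(1+c)^2\Lambda_{k+1}$ and then \eqref{frame}, we find
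\begin{align*}
T_k&\le\tilde u_{k-1}\big(q_k^2-q_{k+1}^2+2\gamma c\,q_{k+1}\big)\\
&\le\tilde u_{k-1}q_k^2-\tilde u_kq_{k+1}^2+\frac{2\gamma c}{1-2c}\,(\tilde u_k-\tilde u_{k+1}).
\end{align*}
These bounds telescope. If $J<N$, then $\tilde u_J\le u^*$ and $\tilde u_{J-1}\le u^*/(1-2c)$, so
\begin{equation}\label{caseII}
\sum_{J\le k<N}T_k\le\frac{4c^2+2\gamma c}{1-2c}\,u^*.
\end{equation}
If $J=N$, the sum is empty and \eqref{caseII} holds as well.

\medskip
Since $c=\gamma/100\le1/100$, the right sides of \eqref{caseI} and \eqref{caseII} add up to at most $\gamma^2u^*/40$. By \eqref{active}, $\sqrt{u_N}<\frac57\sqrt{u^*}$, and thus $u^*\le13(\sqrt{u_N}-\sqrt{u^*})^2$. Summing over the components in \eqref{Tk} proves the lemma, because $13/40<1/3$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $0<\gamma\le\sqrt\mu$, where $\mu=1-\rho(\nabla g(\bx^*))$. For every $\bz_0>0$ and every $k\ge0$, the iterates of the TSMCGE satisfy
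\[
H(\bz_k)\le3\sqrt\Delta\,\Big(1+\frac\gamma{100}\Big)^{-k/2}H(\bz_0),\qquad
\Delta=\max\Big\{1,\ \max_i\Big(\frac{x_i^*}{z_{0,i}}\Big)^l\Big\}.
\]
In particular, $H(\bz_k)\le\varepsilon H(\bz_0)$ whenever $k\ge202\,\gamma^{-1}\log(3\sqrt\Delta/\varepsilon)$.
\end{theorem}
\begin{proof}
Write $H_k=\Phi(\bu_k)$. By \eqref{qg},
\begin{equation}\label{qgk}
\gamma^2\|\sqrt{\bu_k}-\sqrt{\bu^*}\|^2\le H_k.
\end{equation}
Put
\[
\bt_k=\min\{\bu^*/\bu_k,\,2\},\qquad\bs_k=c(\bt_k-1)\in[-c,c]^n,\qquad K_k=\sum\bu_{k-1}(\bp_k-\bs_k)^2.
\]

We need two properties of $\bs_k$. First, $|\bt_k-1|\le(1+\sqrt2)\,|\sqrt{\bu^*/\bu_k}-1|$ and $(1+\sqrt2)^2/(1-c)\le6$. So \eqref{qgk} gives
\begin{equation}\label{sk}
\sum\bu_{k-1}\bs_k^2\le\frac{6c^2}{\gamma^2}\,H_k.
\end{equation}
Second, in each component the ratio $t_k/t_{k+1}$ lies between $1$ and $1+p_{k+1}$, and $t_{k+1}\le2$. Hence $|\bs_{k+1}-\bs_k|\le2c|\bp_{k+1}|$. By the Cauchy--Schwarz inequality,
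\[
(\bp_{k+1}-\bs_{k+1})^2\le\Big(\frac1{1+\gamma}+\frac{4c^2}\gamma\Big)\big[(1+\gamma)(\bp_{k+1}-\bs_k)^2+\gamma\,\bp_{k+1}^2\big].
\]
The first factor is at most $1-0.4\gamma\le(1+c)^{-2}$. As $\bu_k\le(1+c)\bu_{k-1}$, it follows that
\begin{equation}\label{Kk}
(1+c)K_{k+1}\le\sum\bu_{k-1}\big[(1+\gamma)(\bp_{k+1}-\bs_k)^2+\gamma\,\bp_{k+1}^2\big].
\end{equation}

Let $k_0$ be the least positive integer with $(1+c)^{k_0}\ge\Delta$, and let $k\ge k_0$. We have
$(1+\bs_k)\bu_k=(1-c)\bu_k+c\min\{\bu^*,2\bu_k\}$. Convexity, Lemma \ref{under} and \eqref{qgk} give
\[
\Phi\big((1+\bs_k)\bu_k\big)\le\Big(1-\frac{2c}3\Big)H_k.
\]
Apply \eqref{summed} with $\bs=\bs_k$ and use the identity $2p(p-s)=p^2+(p-s)^2-s^2$. Together with \eqref{Kk} and \eqref{sk}, this yields
\[
H_{k+1}+(1+c)K_{k+1}\le\Big(1-\frac{2c}3\Big)H_k+K_k+\gamma\sum\bu_{k-1}\bs_k^2\le\Big(1-\frac c2\Big)H_k+K_k.
\]
Since $1-c/2\le(1+c)^{-1/2}$, the quantity $Z_k=H_k+(1+c)K_k$ satisfies
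\[
Z_{k+1}\le(1+c)^{-1/2}Z_k\qquad(k\ge k_0).
\]

It remains to bound $Z_{k_0}$. From $K_k\le2\sum\bu_{k-1}(\bp_k^2+\bs_k^2)$, \eqref{sk} and \eqref{Ek}, we get $Z_{k_0}\le2.1E_{k_0}\le2.1H_0$. Also $(1+c)^{k_0}\le(1+c)\Delta$. Thus, for $k\ge k_0$,
\[
H_k\le2.1\,(1+c)^{-(k-k_0)/2}H_0\le3\sqrt\Delta\,(1+c)^{-k/2}H_0.
\]
For $k<k_0$ the asserted bound follows from $H_k\le H_0$ and $(1+c)^k\le\Delta$. The last assertion follows from $\log(1+c)\ge\gamma/101$.
\end{proof}

\begin{remark}
The small constant $1/100$ does not affect the asymptotic rate. Near $\bu^*$ the clipping is inactive. By Lemmas \ref{convex}(1) and \ref{growth}, the eigenvalues $a$ of $I-\frac12\diag(\bu^*)\nabla^2\Phi(\bu^*)$ lie in $[\frac12,1-\frac\mu4]$. The linearized iteration has the characteristic equations $(1+\gamma)t^2-(\gamma+2a)t+a=0$. Their discriminants $\gamma^2-4a(1-a)$ are nonpositive if $\gamma^2\le3\mu/4$. In that case all roots have modulus $\sqrt{a/(1+\gamma)}$, and so $\limsup_k\|\bz_k-\bx^*\|^{1/k}\le(1+\gamma)^{-1/2}$.
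\end{remark}

An admissible $\gamma$ can be taken from Remark \ref{apriori}. Since the constants in Theorem \ref{main} are explicit, it can also be found by repeated halving.

\begin{corollary}\label{free}
Let Assumption \ref{ass} hold and let $0<\varepsilon<1$. Put $\bz_0=g(0)$ and $\nu=\big(\sum D\bz_0^{[l]}\big)/\min_i(D\bz_0^{[l]})_i$. For $\gamma=1,\frac12,\frac14,\dots$, run the TSMCGE from $\bz_0$ for
\[
N(\gamma)=\big\lceil202\,\gamma^{-1}\log\big(108\,\nu^5\gamma^{-20}\varepsilon^{-2}\big)\big\rceil
\]
steps. Stop as soon as the last iterate $\bz$ of a run satisfies $|\cA\bz^{l-1}-\bb|\le\varepsilon\bb$. This procedure stops after
\[
O\Big(\frac1{\sqrt\mu}\log\frac{2\nu}{\mu\varepsilon}\Big)
\]
tensor-vector products, with an absolute implied constant. Its output satisfies
$(1-\varepsilon)(\bx^*)^{[l-1]}\le\bz^{[l-1]}\le(1+\varepsilon)(\bx^*)^{[l-1]}$.
\end{corollary}
\begin{proof}
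The statement is invariant under the scaling of Section \ref{sec2}, so let $D=I$. The last assertion is Lemma \ref{known}(3). We show that a run with $\gamma^2\le\mu$ passes the test. The first such $\gamma$ exceeds $\sqrt\mu/2$, and summing $N(\gamma)$ over the runs then gives the count.

We have $\bu_0=\bb^{[l/(l-1)]}\le\bu^*$. Lemma \ref{growth} and H\"older's inequality give $\sum\bu^*\le\mu^{-l/(l-1)}\sum\bu_0$. With $B=\nu\gamma^{-4}$ it follows that
\[
\sum\bu^*\le B\min_iu_{0,i}\le B\min_iu_i^*,\qquad\Delta\le B,\qquad(\bx^*)^{[l-1]}\le B\,\bb.
\]
By Lemma \ref{convex}(1), $H(\bz_0)\le(\log B)\sum\bu^*\le\sqrt B\sum\bu^*$. Let $k=N(\gamma)$ and $\zeta=\max_i|\sqrt{u_{k,i}/u_i^*}-1|$. Theorem \ref{main} and \eqref{qgk} yield
\[
\zeta^2\le3B^2\gamma^{-2}(1+c)^{-k/2}\le3B^3(1+c)^{-k/2}\le\frac{\varepsilon^2}{36B^2}.
\]
Each monomial of degree $l-1$ in $\bz_k$ lies between $(1-\zeta)^2$ and $(1+\zeta)^2$ times its value at $\bx^*$. Hence
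\[
|\cA\bz_k^{l-1}-\bb|\le3\zeta\big((\bx^*)^{[l-1]}+\cF(\bx^*)^{l-1}\big)\le6\zeta B\,\bb\le\varepsilon\bb.\qedhere
\]
\end{proof}

For instance, if $D$ is a multiple of $I$ and $\bb=\be$, then $\nu=n$.

\section{Worst-case examples}\label{sec5}
We compare Theorem \ref{main} with the best that two classes of methods can achieve.

\begin{definition}\label{classes}
Let $\bz_0,\bz_1,\dots$ be a sequence in $\R^n_+$.
\begin{description}
\item[(1)] It is a \emph{nonnegative affine extrapolation with bound $\kappa$} if, for all $k$, there are real numbers $\alpha_{kj},\beta_{kj}$ with
\[
\bz_{k+1}=\sum_{j=0}^k\big(\alpha_{kj}\bz_j+\beta_{kj}g(\bz_j)\big),\qquad
\sum_{j=0}^k(\alpha_{kj}+\beta_{kj})=1,\qquad\sum_{j=0}^k(|\alpha_{kj}|+|\beta_{kj}|)\le\kappa.
\]
\item[(2)] It is generated by a \emph{componentwise method} if there are vectors $\by_k\in\R^n_+$ and functions $\psi_k$ such that, for all $i$ and $k$,
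\[
(y_{k,i},z_{k,i})=\psi_k\big(z_{0,i},\,g_i(\by_0),\dots,g_i(\by_{k-1})\big).
\]
\end{description}
The coefficients and the functions $\psi_k$ may depend on the whole problem in any way, but not on $i$.
\end{definition}

Each step of the RTSMRAA \cite{LHL} is either $\bz_{k+1}=g(\bz_k)$ or
\[
\bz_{k+1}=\theta_k\sum_j\alpha_jg(\bz_j)+(1-\theta_k)g(\bz_k),\qquad\theta_k\in[0,1],\quad\sum_j\alpha_j=1.
\]
The second form is used only if $\sum_j\alpha_jg(\bz_j)\ge0$ and $\sum_j|\alpha_j|$ is at most a prescribed number $\kappa_{\boldsymbol\alpha}$. So the RTSMRAA belongs to class (1) with $\kappa=\max\{1,\kappa_{\boldsymbol\alpha}\}$, whatever the depth and the $\theta_k$. Class (2) contains class (1), its variants with projection onto $\R^n_+$, and the TSMCGE.

In both examples below, $D=I$, and $\be_0$ is the unit vector of the index $0$. The first example consists of one slow scalar equation and a fast chain. The chain turns negative whenever an extrapolation would help the slow equation.

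\begin{example}\label{ex1}
Let $l\ge2$, $N\ge1$, $\sigma\in(0,1)$ and $\eta>0$. The unknowns are $x_0,\dots,x_{N+1}$, and
\[
\cF\bx^l=l\,\eta^{l-1}\sum_{j=1}^Nx_{j-1}^{l-1}x_j+\sigma x_{N+1}^l.
\]
Introduce coordinates $(\boldsymbol\xi,\zeta)$ by $x_j=\eta^{j+1}\xi_j$ for $0\le j\le N$ and $x_{N+1}=1+\sqrt\eta\,\zeta$. Let $\bx^*$ have the coordinates $\xi_j^*=2^j\eta$ and $\zeta^*=0$, and put $\bb=\cA(\bx^*)^{l-1}$. Let $\bz_0$ have the coordinates $(\boldsymbol\xi^*+\be_0,1)$.
\end{example}

\begin{theorem}\label{barrier}
Fix $l$, $N$, $\sigma$ and $\kappa\ge1$. For all sufficiently small $\eta$, Example \ref{ex1} satisfies Assumption \ref{ass} with $\varrho=\sigma$ and $\Delta=1$, and every nonnegative affine extrapolation with bound $\kappa$ starting at $\bz_0$ satisfies
\[
H(\bz_k)\ge\tfrac12\,\varrho^{2k}H(\bz_0)\qquad(0\le k\le N).
\]
\end{theorem}
\begin{proof}
With the convention $\xi_{-1}=\xi_{N+1}=0$, we have
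\begin{equation}\label{chain}
(\cF\bx^{l-1})_j=\eta^{(j+1)(l-1)}\big(\xi_{j-1}^{l-1}+(l-1)\eta^l\xi_j^{l-2}\xi_{j+1}\big)\qquad(0\le j\le N).
\end{equation}
Hence $1\ge b_j/(x_j^*)^{l-1}\ge1-2^{1-l}-2(l-1)\eta^l$ for $j\le N$, and $b_{N+1}=1-\sigma$. So $\bb>0$ for small $\eta$, and $\cA$ is a strong $\mathcal M$-tensor by Lemma \ref{known}(1).

The matrix $P$ in the proof of Lemma \ref{growth} has two diagonal blocks. One is the number $\sigma$. The other tends, as $\eta\to0$, to the nilpotent matrix $2^{1-l}S$, where $(S\boldsymbol\xi)_j=\xi_{j-1}$. Thus $\varrho=\sigma$ for small $\eta$. Also $\bz_0\ge\bx^*$, so $\Delta=1$.

By \eqref{chain} and the bound on $b_j$, the map $g$ written in the coordinates $(\boldsymbol\xi,\zeta)$ converges as $\eta\to0$ to the linear map
\[
T(\boldsymbol\xi,\zeta)=(S\boldsymbol\xi,\sigma\zeta).
\]
The convergence is uniform on bounded subsets of $\{\boldsymbol\xi\ge0\}$. The change of coordinates is affine, so it preserves affine combinations.

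Suppose that the asserted inequality fails for some extrapolations along a sequence $\eta\to0$. Passing to a subsequence, we may assume that it fails for the same $k\le N$ and that the coefficients of the first $k$ steps converge. By induction on $j\le k$, the coordinates of $\bz_j$ converge to $\chi_j(T)(\be_0,1)$. Here $\chi_0=1$ and
\[
\chi_{j+1}(t)=\sum_{i\le j}(\alpha_{ji}+\beta_{ji}t)\,\chi_i(t),
\]
with the limiting coefficients. In particular, $\chi_k$ is a polynomial of degree at most $k$ with $\chi_k(1)=1$.

Since $k\le N$, the entries of $\chi_k(S)\be_0$ are exactly the coefficients of $\chi_k$. They are nonnegative, because $\bz_k\ge0$. They sum to $1$, and therefore $\chi_k(\sigma)\ge\sigma^k$.

The energy $H$ is the sum of the energies of the chain and of the scalar equation. The first is nonnegative by \eqref{qg}, and it is $O(\eta^l)=o(\eta)$ at $\bz_0$. For bounded $\zeta$, the second equals
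\[
(1-\sigma)\big(x_{N+1}^l-lx_{N+1}+l-1\big)=(1-\sigma)\tbinom l2\,\eta\,\zeta^2+o(\eta).
\]
Hence $\liminf H(\bz_k)/H(\bz_0)\ge\chi_k(\sigma)^2\ge\sigma^{2k}$ along the subsequence, which is a contradiction.
\end{proof}

Thus, for $\varrho\ge\frac12$, $\varepsilon\le\frac14$ and $N$ large, every method of class (1) needs $\Omega(\mu^{-1}\log(1/\varepsilon))$ steps to reduce $H$ by the factor $\varepsilon$ on this example. From the same initial vector, the TSMCGE with $\gamma=\sqrt\mu$ needs $O(\mu^{-1/2}\log(1/\varepsilon))$ steps.

The example depends on $N$ and $\kappa$, and the entries of $\bb$ differ widely in size. Theorem \ref{barrier} therefore rules out a uniform bound such as \eqref{mainbound} for the RTSMRAA. It does not rule out gains on a particular system, such as those observed in \cite{LHL}.

\begin{example}\label{ex2}
Let $l\ge2$, $a=\lfloor l/2\rfloor$, $\sigma\in[\frac12,1)$ and $\eta>0$, and let $n\ge4$ be even. Indices are taken modulo $n$ and represented by $-n/2<j\le n/2$. Put
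\[
\cF\bx^l=\frac\sigma2\sum_j\big(x_j^ax_{j+1}^{l-a}+x_j^{l-a}x_{j+1}^a\big),\qquad
\bb=(1-\sigma)\be-(l-1)\eta\,\be_0,\qquad\bz_0=\be.
\]
\end{example}

\begin{theorem}\label{lower}
Fix $l$, $\sigma$ and $N\ge1$. If $n$ is sufficiently large and then $\eta$ is sufficiently small, Example \ref{ex2} satisfies Assumption \ref{ass} with $\Delta=1$, and every componentwise method starting at $\bz_0$ satisfies
\[
H(\bz_k)\ge\tfrac14\,e^{-6k\sqrt\mu}\,H(\bz_0)\qquad(0\le k\le N).
\]
Moreover, $\mu\to1-\sigma$ as $\eta\to0$.
\end{theorem}
\begin{proof}
For small $\eta$ we have $\cA\be^{l-1}=(1-\sigma)\be\ge\bb>0$. By Lemma \ref{known}, $\cA$ is a strong $\mathcal M$-tensor and $\be\ge\bx^*$. The matrix $L=\cA\be^{l-2}$ acts by
\[
(L\bh)_j=(1-\sigma)h_j+\tau(2h_j-h_{j-1}-h_{j+1}),\qquad\tau=\frac{\sigma a(l-a)}{l(l-1)}>\frac18.
\]
It is positive definite. Let $\mathbf G=L^{-1}\be_0$. By the implicit function theorem and Taylor's formula, as $\eta\to0$,
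\begin{equation}\label{expand}
\bx^*=\be-\eta\,\mathbf G+O(\eta^2),\qquad H(\bz_0)=\tbinom l2\,\eta^2G_0+o(\eta^2),\qquad\varrho\to\rho(\cF\be^{l-2})=\sigma.
\end{equation}

Let $\lambda\in(0,1)$ solve $\tau(\lambda+\lambda^{-1}-2)=1-\sigma$. Then
\[
G_j=\frac{1-\lambda}{(1-\sigma)(1+\lambda)}\cdot\frac{\lambda^{|j|}+\lambda^{n-|j|}}{1-\lambda^n}.
\]
Indeed, $L$ maps this vector to a multiple of $\be_0$, and its entries sum to $1/(1-\sigma)$.

For all $j\ne0$, the value $g_j(\by)$ is the same function of $(y_{j-1},y_j,y_{j+1})$. By induction on $k$, the vectors $\by_k$ and $\bz_k$ of a componentwise method are therefore constant on $\{j:|j|\ge k\}$. For $1\le k\le N<n/2$, \eqref{qg} and \eqref{expand} give a bound that does not depend on the method:
\[
H(\bz_k)\ge\mu\min_{t\in\R}\sum_{|j|\ge k}\big(t-(x_j^*)^{l/2}\big)^2=(1-\sigma)\frac{l^2}4\,\eta^2\,\Gamma_k+o(\eta^2),
\]
where
\[
\Gamma_k=\sum_{|j|\ge k}G_j^2-\frac1{n-2k+1}\Big(\sum_{|j|\ge k}G_j\Big)^2.
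\]
The formula for $G_j$ shows that
\[
\lim_{n\to\infty}\frac{(1-\sigma)\Gamma_k}{G_0}=\frac{2\lambda^{2k}}{(1+\lambda)^2}>\frac{\lambda^{2k}}2.
\]
Also $l^2/4>\frac12\binom l2$. Hence $H(\bz_k)\ge\frac14\lambda^{2k}H(\bz_0)$ for all $k\le N$, once $n$ is large and then $\eta$ is small. Finally, for small $\eta$,
\[
(\log\lambda)^2\le\lambda+\lambda^{-1}-2<8(1-\sigma)<9\mu,
\]
so $\lambda^2\ge e^{-6\sqrt\mu}$.
\end{proof}

\begin{remark}
Both examples can be modified so that $\cE=\cI_l$ is the Jacobi splitting and, for $l\ge3$, also the Gauss--Seidel splitting of \cite{LLV}. Replace each index $i$ by the $l$ indices $(i,1),\dots,(i,l)$, and repeat the entries of $\bb$ and $\bz_0$ accordingly. Define the entry of the new $\cF$ at $((i_1,j_1),\dots,(i_l,j_l))$ to be $f_{i_1\cdots i_l}/(l-1)!$ if $j_1,\dots,j_l$ are distinct, and $0$ otherwise. This tensor vanishes whenever an index is repeated.

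Both classes of methods preserve the vectors that are constant on each group of $l$ indices. On these vectors, $g$ and $\nabla g(\bx^*)$ act as before, and $H$ is multiplied by $l$. The powers of the nonnegative matrix $\nabla g(\bx^*)$ keep their row sums, so $\varrho$ is unchanged.
\end{remark}

\section{Conclusion}\label{sec6}
For symmetric strong $\mathcal M$-tensors, positive right-hand sides and diagonal regular splittings, positivity is compatible with global square-root acceleration. Consider initial vectors $\bz_0\ge\bx^*$ and small $\mu$ and $\varepsilon$. The worst-case number of steps that componentwise methods need to reduce the energy error by the factor $\varepsilon$ is $\Theta(\mu^{-1/2}\log(1/\varepsilon))$. The TSMCGE attains this order uniformly in $l$ and $n$. Bounded affine extrapolation with nonnegative iterates needs $\Omega(\mu^{-1}\log(1/\varepsilon))$ steps, so tuning the relaxation parameters of the RTSMRAA cannot close the gap.

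The results are theoretical: we have not optimized the constants, and we report no numerical experiments. The proof of the upper bound uses both the symmetry of $\cA$ and the diagonal form of $\cE$. We do not know whether a similar bound holds in terms of the gap of a Gauss--Seidel splitting.

\end{document}
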